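# The Core of Approval-Based Committee Elections under Welfarist Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An approval-based committee rule is *welfarist* if it selects all committees that maximize some function of the voters' utilities. The function is arbitrary and may depend on the number of voters and on the committee size $k$. Peters (2025) showed that one such rule, Proportional Approval Voting (PAV), is core stable for $k\le 7$. We prove that PAV reaches the limits of welfarism in three senses.

First, a core-stable welfarist rule for $k$ seats exists if and only if $k\le7$. Second, suppose that blocking coalitions must be $\beta$ times larger than usual and must raise their utilities by more than a factor $\alpha$. Some welfarist rule is stable in this sense for all $k$ if and only if PAV is, which happens exactly when $(\alpha-1)\lfloor\beta\rfloor\ge1$. For $\alpha=1$, the best achievable $\beta$ is $\Theta(\sqrt k)$. Third, consider any axiom defined by forbidden patterns of underrepresentation. If a welfarist rule satisfies it together with lower quota, for all $k$ and with blank ballots allowed, then so does PAV.

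We also show that maximizing a strictly increasing welfare function over the priceable committees still misses the core by a factor $\Omega(\sqrt k)$. This answers a question of Peters.

## 1 Introduction

In an approval-based committee election, $n$ voters each approve a set of candidates, and $k$ candidates are to be elected. Aziz et al. (2017) proposed to call a committee *core stable* if no group containing a $t/k$ fraction of the voters can name $t$ candidates that all its members strictly prefer to the committee. Becker, Greger, and Peters (2026) recently proved that core-stable committees always exist. Their rule optimizes over committees together with systems of payments from voters to candidates.

A simpler approach is to look only at how many winners each voter approves, and to maximize a function of these numbers. Such rules are called *welfarist*. The best known is Thiele's (1895) Proportional Approval Voting (PAV). Peters (2025) showed that all PAV committees are core stable when $k\le7$, and that at least one is when $k=8$. On the negative side, Peters and Skowron (2020) proved that no welfarist rule is core stable for all $k$.

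These results leave open whether PAV is the right objective. Another function of the utilities might be core stable for twenty seats, approximate the core arbitrarily well, or satisfy some intermediate axiom that PAV fails. The class of possibilities is large: the function need not be additive, symmetric, or monotone, and it may be chosen separately for every $n$ and $k$. We prove the following results about this class.

1. **Exact core.** A core-stable welfarist rule for committee size $k$ exists if and only if $k\le7$ (Theorem 4.1). The threshold that Peters found by computer for PAV is therefore the threshold for welfarism as a whole.

2. **Approximate core.** In the $(\alpha,\beta)$-core, $\alpha$ relaxes the utility gain and $\beta$ relaxes the coalition size. Some welfarist rule guarantees it for all $k$ if and only if PAV does, which holds if and only if $(\alpha-1)\lfloor\beta\rfloor\ge1$ (Theorem 5.2). For $\alpha=1$, the best factor is $\beta=\Theta(\sqrt k)$ (Theorem 5.3).

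3. **Priceable committees.** Peters (2025) raised the question whether maximizing the PAV score among priceable committees can fail the core. It can, with 17 voters (Example 6.1). Every strictly increasing objective fails by a factor $\Omega(\sqrt k)$ under this restriction (Theorem 6.2).

4. **General representation axioms.** Most proportionality axioms forbid certain patterns in which a group of voters is underrepresented. For every axiom of this form, if some welfarist rule satisfies the axiom and lower quota for all $k$, then PAV satisfies the axiom (Theorem 7.2). A single inequality per pattern decides whether this is the case. The proof uses elections with blank ballots.

The lower bounds share one idea. We cannot predict what an arbitrary objective will do in a given election. So we first find its favorite utility vector within a suitable set, and then build the election around that vector. Apart from the cited theorem for $k\le7$, no proof uses a computer.

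## 2 Related Work

**Limits of welfarism.** The closest work is that of Peters and Skowron (2020). They introduced welfarist committee rules, and the technique of deriving contradictory comparisons between utility vectors. They also showed that PAV is in the $(2,1)$-core, and that the factor 2 is optimal among rules satisfying the Pigou–Dalton principle. The case $\beta=1$ of Theorem 5.2 shows that it is optimal among all welfarist rules. Our blocking coalitions agree on some candidates and split on others, as in the examples of Peters and Skowron (2020) and Peters (2025).

**Characterizations of PAV.** Among Thiele rules, only PAV satisfies extended justified representation (Aziz et al., 2017), and only PAV satisfies lower quota (Brill, Laslier, and Skowron, 2018). Lackner and Skowron (2021) characterize PAV among counting rules by D'Hondt proportionality. All these results concern additive objectives. Lemma 7.3 adapts the party-list comparisons used in this line of work. In our larger class, lower quota does not single out PAV (Remark 7.5). In fair division, Yuen and Suksompong (2023) characterize maximum Nash welfare among welfarist rules that need not be additive.

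**Core existence.** Fang (2026) extended existence to nine seats, and Becker et al. (2026) proved it in general. The gaps in Theorems 5.2 and 5.3 are thus caused entirely by welfarism.

**Other axioms.** Gölz and Yaghoubizade (2026) study the inequality of Lemma 3.1 under the name *bounded PAV improvement*. They also show that Pareto-optimal welfarist rules cannot approximate priceability within a constant. Dong and Peters (2026) study proportionality notions abstractly through the groups that witness violations. Our patterns are in a similar spirit.

## 3 Preliminaries

An *election* consists of a finite set $C$ of candidates, ballots $A_1,\dots,A_n\subseteq C$, and a committee size $k\le|C|$. Ballots may be empty, and a candidate may have no supporters. A *committee* is a set $W\subseteq C$ with $|W|=k$. The *quota* is $q=n/k$. For $T\subseteq C$, write $u_i(T)=|A_i\cap T|$ and $u(T)=(u_1(T),\dots,u_n(T))$.

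Following Peters and Skowron (2020), a rule is *welfarist* if for all $n$ and $k$ there is a function $g=g_{n,k}:\{0,\dots,k\}^n\to\mathbb R$ such that the rule selects exactly the committees maximizing $g(u(W))$. The rule is *strictly increasing* if $g(u)>g(v)$ whenever $u\ge v$ and $u\ne v$. We assume this only where stated. A rule *satisfies* or *guarantees* a property if every committee it selects has the property.

For $\alpha,\beta\ge1$, a committee $W$ is in the *$(\alpha,\beta)$-core* if every nonempty $T\subseteq C$ satisfies
$$|\{i: u_i(T)>\alpha\, u_i(W)\}|<\beta\,|T|\,q .$$
The *core* is the $(1,1)$-core. A set $T$ violating the inequality *blocks* $W$.

Let $H(j)=1+\frac12+\dots+\frac1j$, with $H(0)=0$. PAV is the welfarist rule that maximizes $\mathrm{PAV}(u)=\sum_i H(u_i)$. The following property goes back to Aziz et al. (2017).

**Lemma 3.1.** *If PAV selects $W$ and $y\notin W$, then*
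$$\sum_{i:\,y\in A_i}\frac1{u_i(W)+1}<q .$$

*Proof.* The sum is the gain in score from adding $y$ to $W$. The losses from deleting single members of $W\cup\{y\}$ add up to at most $n$, since each voter contributes at most 1. So some deletion loses at most $n/(k+1)<q$. As $W$ is optimal, the gain is at most this loss. ∎

Summing over $y\in T\setminus W$ shows that every PAV committee $W$ and every nonempty $T$ satisfy
$$\sum_{i:\,u_i(T)>u_i(W)}\frac{u_i(T)-u_i(W)}{u_i(W)+1}<|T|\,q. \tag{1}$$

## 4 Small Committee Size

**Theorem 4.1.** *There is a welfarist rule that satisfies the core in all elections with committee size $k$ if and only if $k\le7$.*

*Proof.* Peters (2025, Theorem 4.1) proves that every PAV committee is in the core when $k\le7$. His model has no blank ballots. This does not matter, because deleting blank ballots leaves PAV unchanged and lowers the quota.

Now let $k\ge8$ and $n=k$, so that $q=1$. Group the first eight voters into four pairs. Let $U$ be the set of utility vectors such that

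- the two voters of each pair have the same utility, which is 2 or 3;
- at most two pairs have utility 3;
- every voter $i>8$ has utility 1.

Given a welfarist rule, let $u$ maximize $g$ over $U$. Name the pairs $P_1,\dots,P_4$ so that $P_1$ and $P_2$ have utility 2 in $u$.

The candidates are $c_1,c_2,y_1,y_2$, two disjoint triples $D_3$ and $D_4$, and one candidate $e_i$ for each $i>8$. For $j=1,2$, the pair $P_j$ approves $\{c_1,c_2,y_j\}$. For $j=3,4$, the pair $P_j$ approves a subset of $D_j$ whose size is the pair's utility in $u$. Each voter $i>8$ approves $\{e_i\}$.

The committee $W=C\setminus\{y_1,y_2\}$ has utility vector $u$. It is blocked by $\{c_1,c_2,y_1,y_2\}$, which the four voters of $P_1\cup P_2$ prefer.

We claim that every core-stable committee $W'$ has $u(W')\in U$. It contains every $e_i$, since otherwise $\{e_i\}$ blocks. So it contains exactly eight other candidates. Every pair has utility at least 2, since otherwise two of its approved candidates block.

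Suppose that three pairs have utility 3. If they include $P_3$ and $P_4$, this takes at least $3+3+3=9$ candidates. Otherwise they include $P_1$ and $P_2$, and the four pairs together take at least $4+3+2=9$ candidates. Both cases are impossible, which proves the claim.

Hence no core-stable committee has a higher value than $W$. If the rule selects a core-stable committee, it also selects $W$. In either case it selects a committee outside the core. ∎

For $k=8$, PAV can be repaired by breaking ties suitably (Peters, 2025, Theorem 4.5). For inequality-averse objectives, no such repair is possible beyond eight seats.

**Remark 4.2.** Let $k\ge9$. Let $2q$ voters approve $\{c_1,c_2,y_1\}$ and $2q$ voters approve $\{c_1,c_2,y_2\}$. Spread the other $(k-4)q$ voters evenly over the 3-element subsets of $k-2$ further candidates. Each of these candidates has $3q(k-4)/(k-2)>2q$ supporters. So the blocked committee $W=C\setminus\{y_1,y_2\}$ uniquely maximizes total utility, and all its utilities are 2 or 3.

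Suppose that $g$ is symmetric and strictly increasing, and never decreases when a unit of utility moves from a richer to a poorer voter. Equalizing the utility vector of any other committee gives a vector dominated by a rearrangement of $u(W)$. Thus $W$ is the unique maximizer of $g$.

## 5 Approximate Core

The argument of Theorem 4.1 used the exact core to exclude competing committees. For approximations, we need an election in which no competitor has to be excluded.

Let $1\le\ell,h\le k$ be integers, and put $p=1-(1-h/k)^\ell$. Fix $j\le h$ members of a $k$-element set. A uniformly random subset of a given size at least $\ell$ avoids these members with probability at most
$$(1-j/k)^\ell\le 1-pj/h. \tag{2}$$
The inequality holds because the left side is convex in $j$, with equality at $j=0$ and $j=h$.

**Lemma 5.1.** *Suppose that $\ell-1+h\le k$, and let $\sigma$ be rational with $0<\sigma<p/(1+p)$. For every welfarist rule, there are an election with committee size $k$, a selected committee $W$, and a set $T$ of size $\ell-1+h$ such that at least $\sigma n$ voters have*
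$$u_i(T)=u_i(W)+1\le\ell .$$
*If the rule is strictly increasing, then $W$ is the only selected committee.*

*Proof.* Choose $n$ such that $s=\sigma n$ is a multiple of $h$ and $n-s$ is a multiple of $\binom k\ell$. Let $U$ be the set of vectors in $\{0,\dots,\ell\}^n$ with at most $n-s$ entries equal to $\ell$. Let $u$ maximize $g$ over $U$, and let $S$ be a set of $s$ voters with $u_i<\ell$.

The candidates are a set $W$ of size $k$ and a disjoint set $Y$ of size $h$. Fix $K\subseteq W$ with $|K|=\ell-1$. The ballots are as follows.

- A voter with $u_i=\ell$ approves an $\ell$-element subset of $W$. Each subset is used by at most $(n-s)/\binom k\ell$ voters.
- A voter with $u_i<\ell$ approves $u_i$ members of $K$.
- Each voter in $S$ additionally approves one member of $Y$, so that each member of $Y$ has $s/h$ supporters.

Then $u(W)=u$, and $T=K\cup Y$ satisfies the required condition for all voters in $S$.

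Consider another committee $W'$. It replaces $j\ge1$ members of $W$ by members of $Y$. No ballot has more than $\ell$ candidates. A voter with $u_i=\ell$ keeps utility $\ell$ only if her ballot avoids the removed candidates. Any other voter reaches utility $\ell$ only if she approves an added candidate. By (2), the number of voters with utility $\ell$ in $W'$ is at most
$$(n-s)\Big(1-\frac{pj}h\Big)+\frac{sj}h<n-s,$$
where we used $\sigma<(1-\sigma)p$. Thus $u(W')\in U$, and so $W$ is selected.

Since the last inequality is strict, some entry of $u(W')$ can be raised without leaving $U$. If $g$ is strictly increasing, this gives $g(u(W'))<g(u)$. ∎

**Theorem 5.2.** *For all $\alpha,\beta\ge1$, the following are equivalent.*

1. *Some welfarist rule guarantees the $(\alpha,\beta)$-core for all committee sizes.*
2. *PAV guarantees the $(\alpha,\beta)$-core for all committee sizes.*
3. *$(\alpha-1)\lfloor\beta\rfloor\ge1$.*

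*Proof.* Write $b=\lfloor\beta\rfloor$. Statement 2 implies statement 1 because PAV is welfarist.

Assume statement 3, and let $W$ be a PAV committee. If $u_i(T)>\alpha u_i(W)$, then
$$b\,\big(u_i(T)-u_i(W)\big)>b(\alpha-1)\,u_i(W)\ge u_i(W).$$
The left side is an integer, so it is at least $u_i(W)+1$. Each such voter therefore contributes at least $1/b$ to (1). There are fewer than $b|T|q\le\beta|T|q$ of them, which proves statement 2.

Finally, suppose that $(\alpha-1)b<1$. Put $\ell=b+1$. Since $\ell>\beta$, we can fix $h$ with $h\ell>\beta(\ell-1+h)$. As $k\to\infty$, we have $kp/(1+p)\to h\ell$. So for large $k$ there is a rational $\sigma<p/(1+p)$ with $\sigma k>\beta(\ell-1+h)$.

For any welfarist rule, Lemma 5.1 now gives a selected committee $W$, a set $T$, and more than $\beta|T|q$ voters with $u_i(W)\le b$ and $u_i(T)=u_i(W)+1$. These voters have $(\alpha-1)u_i(W)<1$, and hence $u_i(T)>\alpha u_i(W)$. So statement 1 fails. ∎

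For $\alpha=1$, no constant $\beta$ suffices. The same lemma gives the rate of growth.

**Theorem 5.3.** *For committee size $k$, PAV guarantees the $(1,\sqrt k)$-core. If $k\ge36$, no welfarist rule guarantees the $(1,\sqrt k/6)$-core.*

*Proof.* Let $W$ be a PAV committee, and suppose that $s$ voters prefer $T$ to $W$. Each has $u_i(W)+1\le|T|$, so (1) gives $s<|T|^2q$. Also $s\le kq$. Multiplying these bounds gives $s<\sqrt k\,|T|\,q$.

For the lower bound, take $\ell=h=\lceil\sqrt k\,\rceil$. Then $\ell-1+h<2\sqrt k+1\le\frac94\sqrt k\le k$. Moreover, $p\ge1-1/e>3/5$, so Lemma 5.1 applies with $\sigma=3/8$. The resulting set $T$ is preferred by at least $\frac38kq\ge\frac16\sqrt k\,|T|\,q$ voters. ∎

For strictly increasing rules, the blocked committees in both theorems are unique winners, so tie-breaking does not help.

## 6 Priceable Committees

Give each voter one unit of money. A committee is *priceable* (Peters and Skowron, 2020) if there are a positive price and payments from voters to winners they approve such that

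- no voter spends more than one unit;
- every winner receives exactly the price;
- the supporters of each losing candidate have at most the price left in total.

Peters (2025) observed that no core violation was known for the rule that maximizes the PAV score among priceable committees. Here is one.

**Example 6.1.** Let $n=k=17$. The candidates are $K=\{c_1,\dots,c_4\}$, $D=\{d_1,\dots,d_4\}$, $Y=\{y_1,\dots,y_4\}$, and a set $E$ of nine others. For each $j=1,\dots,4$, two voters approve $K\cup\{d_j,y_j,y_{j+1}\}$, where $y_5=y_1$. The remaining nine voters approve $D\cup E$.

The committee $W=K\cup D\cup E$ is priceable at price 1. The $j$th pair of voters buys $c_j$ and $d_j$, and the other nine voters buy $E$.

In $W$, the first eight voters have utility 5 and the others have utility 13. By concavity, $H(v)\le H(5)+(v-5)/6$ and $H(v)\le H(13)+(v-13)/13$ for all $v$. Summing over the voters bounds the PAV score of any committee by a constant plus the total weight of its members, with equality at $W$. The weights are as follows.

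| candidate in | $K$ | $D$ | $E$ | $Y$ |
|---|---|---|---|---|
| weight | $4/3$ | $1/3+9/13$ | $9/13$ | $2/3$ |

Since $2/3<9/13$, the committee $W$ is the unique PAV committee. But the first eight voters obtain utility 6 from the eight candidates in $K\cup Y$, so $W$ is blocked. ∎

In this example, the coalition spends its money on winners that it is willing to give up. The same device defeats every strictly increasing objective.

**Theorem 6.2.** *Let $k\ge324$. For every strictly increasing welfarist rule, there is an election with committee size $k$ whose unique selected committee is priceable and is not in the $(1,\sqrt k/18)$-core. In particular, this committee is also the unique maximizer among the priceable committees.*

*Proof.* Put $\ell=h=\lceil\sqrt k\,\rceil$, so that $p>1/2$ in (2). Take disjoint candidate sets $W$ and $Y$ of sizes $k$ and $h$, and fix $K\subseteq W$ with $|K|=\ell-2$. Choose $n$ so that all the following divisions are exact.

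- A first group of $4n/9$ voters is spread evenly over the $\ell$-element subsets of $W$.
- A second group of $4n/9$ voters is spread evenly over the $(\ell+1)$-element subsets of $W$.
- The remaining $n/9$ voters form a set $S$. Each approves $K$, one member of $W\setminus K$, and two members of $Y$. These voters are spread evenly over all such ballots.

Number the voters so that $u(W)$ maximizes $g$ among its own rearrangements.

*The committee $W$ is priceable.* Voters outside $S$ split their money equally among their approved candidates. A voter in $S$ pays $1/k$ to each member of $K$, and the rest to her other approved winner. Every winner receives $8n/(9k)+n/(9k)=q$, and no money is left.

*It is the unique maximizer.* Let $W'$ replace $j\ge1$ members of $W$ by members of $Y$. Voters in $S$ have utility $\ell-1$ in $W$, and at most $2nj/(9h)$ of them gain. In each of the other two groups nobody gains, and by (2) at least $4npj/(9h)>2nj/(9h)$ voters lose.

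Hence in $W'$, fewer than $4n/9$ voters have utility $\ell+1$, and fewer than $8n/9$ have utility at least $\ell$. Nobody has more than $\ell+1$. So $u(W')$ is strictly dominated by a rearrangement of $u(W)$, and $g(u(W'))<g(u(W))$.

*It is blocked.* The set $T=K\cup Y$ has size $2\ell-2<2\sqrt k$ and gives every voter in $S$ utility $\ell$. Finally, $|S|=kq/9>\frac1{18}\sqrt k\,|T|\,q$. ∎

## 7 General Representation Axioms

We now ask whether a welfarist rule can improve on PAV for some other representation axiom, including axioms that have not yet been proposed.

**Definition 7.1.** A *pattern* consists of disjoint finite sets $X$ and $Y$, and a rational number $\pi(A)\ge0$ for each $A\subseteq X\cup Y$. It *occurs* in a committee $W$ of an election if $X$ and $Y$ can be identified with subsets of $W$ and $C\setminus W$, respectively, so that for each $A$ at least $\pi(A)\,q$ voters have $A_i\cap(W\cup Y)=A$. Its *gain* is
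$$\gamma=\max_{y\in Y}\sum_{A\ni y}\frac{\pi(A)}{|A\cap X|+1},$$
with $\gamma=0$ if $Y$ is empty. A *representation axiom* is a set of forbidden patterns, possibly infinite. A committee satisfies the axiom if none of these patterns occurs in it.

A pattern describes a group of voters, measured in quotas, together with all the winners they approve and some losing candidates. For example, a coalition blocking with $T$ gives a pattern with $X=W$ and $Y=T\setminus W$. Every occurrence of this pattern, in any election, is again a core violation. So the core is a representation axiom. The same reasoning applies to every $(\alpha,\beta)$-core, and to justified representation and its proportional, extended, and full versions.

An election is a *party-list election* if any two ballots are equal or disjoint. A rule satisfies *lower quota* if, in such elections, whenever at least $jq$ voters share a ballot $A$ with $|A|\ge j$, every selected committee contains at least $j$ members of $A$. This requirement is implied by proportional justified representation, and hence by every stronger axiom.

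**Theorem 7.2.** *For every representation axiom, the following are equivalent.*

1. *Some welfarist rule satisfies the axiom and lower quota for all committee sizes.*
2. *Every forbidden pattern has gain at least 1.*
3. *PAV satisfies the axiom for all committee sizes.*

We first show that lower quota forces $g$ to roughly agree with the PAV score near certain utility vectors. We then place many copies of a pattern into an election whose committees all have such vectors.

### 7.1 Comparisons Forced by Lower Quota

Fix a welfarist rule that satisfies lower quota. Let $G(u)$ be the maximum of $g$ over all rearrangements of $u$.

**Lemma 7.3.** *Let $L,D\ge1$ and $r\ge2$ be integers. Put $x=r(2D+L^2)$ and $M_0=D+L(x+1)$. Suppose that $q$ is an integer multiple of $r$, and that $u\in\{0,\dots,L\}^n$ has at most $Dq$ zeros and at least $M_0q$ entries equal to each of $1,\dots,L$.*

*Let $a,b\in\{1,\dots,L\}$ and $aq\le s\le Dq$. Suppose that $u'$ arises from $u$ by raising $s$ entries from $a-1$ to $a$, and lowering $(1-1/r)bq$ other entries from $b$ to $b-1$. Then $G(u')>G(u)$.*

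*Proof.* Rearrange the entries so that $g(u)=G(u)$. We build a party-list election.

- A *special* party has $a$ candidates and $s$ voters with $u_i=a-1$.
- Each of $x$ *small* parties has $b$ candidates and $(1-1/r)bq$ voters with $u_i=b$.
- For $j=1,\dots,L$, let $n_j$ be the number of remaining voters with $u_i=j$. Divide them into $z_j$ *large* parties, each with $j$ candidates and at least $jq$ voters.
- The remaining voters have $u_i=0$ and submit blank ballots.

We have $n_j\ge(M_0-D-xL)q=Lq$. So any value $1\le z_j\le\lfloor n_j/(jq)\rfloor$ is possible, and this range is nonempty. Take the largest value for each $j\ge2$.

Let $W$ contain all candidates except one from the special party. Then $u(W)=u$ and
$$|W|=a-1+xb+\sum_j jz_j .$$
We choose $z_1$ so that $|W|=k$. If $z_1=1$, then $|W|\le L(x+1)+k-M_0\le k$, because $\sum_{j\ge2}n_j\le n-M_0q$. If $z_1$ is as large as possible, then
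$$|W|\ge xb+\sum_j\frac{n_j}q-L^2\ge xb+\Big(k-2D-xb+\frac{xb}r\Big)-L^2\ge k .$$
Each increment of $z_1$ increases $|W|$ by one, so a suitable value exists.

The election now has $k+1$ candidates. Lower quota requires all candidates of the special party and of the large parties to be elected. So $W$ is not selected, and a selected committee $W'$ omits one candidate of a small party. Its utility vector is a rearrangement of $u'$. Therefore $G(u')\ge g(u(W'))>g(u)=G(u)$. ∎

Chaining these comparisons recovers the PAV order up to an error of $L+1$ quotas.

**Lemma 7.4.** *For all positive integers $L$ and $B$, there are positive integers $r,Z,M$, depending only on $L$ and $B$, with the following property. Let $q$ be an integer multiple of $r$, and let $u,v\in\{0,\dots,L\}^n$ satisfy these conditions:*

- *$u$ has between $Zq$ and $(Z+B)q$ zeros, and at least $Mq$ entries equal to each of $1,\dots,L$;*
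- *$u$ and $v$ differ in at most $Bq$ entries;*
- *$\mathrm{PAV}(u)\ge\mathrm{PAV}(v)+(L+1)q$.*

*Then $G(u)>G(v)$.*

*Proof.* Put
$$r=L(B+2),\qquad E=B+r,\qquad \Delta=B+2rE,\qquad Z=\Delta+E,\qquad D=Z+B+\Delta .$$
Let $M=M_0+\Delta$, where $M_0$ is given by Lemma 7.3 for $L,D,r$.

For $j=1,\dots,L$, let $d_j=|\{i:u_i\ge j\}|-|\{i:v_i\ge j\}|$. Then $|d_j|\le Bq$ and
$$\sum_j\frac{d_j}j=\mathrm{PAV}(u)-\mathrm{PAV}(v)\ge(L+1)q .$$

We transform $v$ into a rearrangement of $u$ by $r$ steps of the kind in Lemma 7.3. Each $j$ will serve as $b$ in exactly $B+2$ steps. The total number of entries that must be raised from $j-1$ to $j$ is then the integer
$$R_j=d_j+(B+2)(1-1/r)\,jq\le Eq .$$
Write $\rho_j=R_j/(jq)=d_j/(jq)+B+2-1/L$. We have $\rho_j\ge1$ and $\sum_j\rho_j\ge(L+1)+r-1=r+L$. Hence $\sum_j\lfloor\rho_j\rfloor\ge r\ge L$, and we can choose integers $x_j$ with $1\le x_j\le\rho_j$ and $\sum_jx_j=r$.

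Split each $R_j$ into $x_j$ integers, each at least $jq$. These give $r$ choices of $(a,s)$, with $a=j$ and $aq\le s\le Eq$. Pair them arbitrarily with the $r$ choices of $b$, and perform the steps in any order, starting from $v$.

Each step changes at most $2Eq$ entries. So throughout the process, the number of entries of each value differs by at most $\Delta q$ from the corresponding number in $u$. There are always between $Eq$ and $Dq$ zeros, and at least $M_0q$ entries of each positive value. Thus every step can be performed, and by Lemma 7.3 it strictly increases $G$.

For every $j$, the final vector has as many entries of value at least $j$ as $u$ does. It is therefore a rearrangement of $u$. ∎

### 7.2 Proof of Theorem 7.2

By Lemma 3.1, every pattern occurring in a PAV committee has gain below 1. So statement 2 implies statement 3. The same lemma shows that PAV satisfies lower quota, so statement 3 implies statement 1.

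For the remaining implication, fix a welfarist rule with lower quota and a pattern $(X,Y,\pi)$ with gain $\gamma<1$. For every sufficiently large $k$, we construct an election in which the pattern occurs in every selected committee.

*Parameters.* Let $w=\sum_A\pi(A)$ and $L=\max\{2,|X|+|Y|\}$. Choose positive integers
$$c\ge\frac{4(L+1)}{1-\gamma}\qquad\text{and}\qquad B\ge c\,(w+L|Y|).$$
Take $r,Z,M$ from Lemma 7.4. Fix a multiple $q$ of $r$ such that $q\ge2/(1-\gamma)$ and every $\pi(A)q$ is an integer. None of these choices depends on $k$. Let $n=kq$.

*The election.* For each $j=2,\dots,L$, create $M$ parties, each with $j$ candidates and $jq$ voters. Add $k_1$ *single* candidates, where $k_1$ is chosen so that the candidates created so far form a set $W$ of size $k$.

Next, add $c$ copies of the pattern. Each copy identifies $X$ with its own set of single candidates, and has its own new candidates for $Y$. For every $A$, it has $\pi(A)q$ voters whose ballot is exactly $A$. Also add $Zq$ voters with blank ballots.

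This leaves $(k_1-cw-Z)q$ voters. Each of them approves one single candidate, and they are divided as evenly as possible. For large $k$, every single candidate gets $q-1$ or $q$ of them. Call these voters, together with the party voters, the *background*.

Number the voters so that $u=u(W)$ satisfies $g(u)=G(u)$. All ballots have at most $L$ candidates. For large $k$, the vector $u$ satisfies the first condition of Lemma 7.4.

*Committees that avoid the pattern are not selected.* Let $W'$ be a committee in which the pattern does not occur. Write $v=u(W')$ and $t=|W'\setminus W|=|W\setminus W'|$. In each copy of the pattern, $W'$ must remove a member of $X$ or add a member of $Y$. The copies are disjoint, so $t\ge c/2$.

Each added candidate increases the PAV score of the pattern voters by at most $\gamma q$. To see this, make all additions before any removals and use the concavity of $H$. Background voters approve no added candidate, and each removed candidate costs them at least $q-1$. Therefore
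$$\mathrm{PAV}(u)-\mathrm{PAV}(v)\ge t\,(q-1-\gamma q)\ge\frac c2\cdot\frac{(1-\gamma)q}2\ge(L+1)q .$$

Moreover, $t\le c|Y|$, and each removed candidate has at most $Lq$ background supporters. So $u$ and $v$ differ in at most $cwq+c|Y|Lq\le Bq$ entries. Lemma 7.4 gives
$$g(v)\le G(v)<G(u)=g(u).$$
Hence $W'$ is not selected. The rule therefore violates every axiom that forbids this pattern, so statement 1 implies statement 2. ∎

**Remark 7.5.** Welfarist rules with lower quota can differ from PAV. Let $F_j=|\{i:u_i\ge j\}|$, and maximize $\sum_j\lfloor F_j/(jq)\rfloor$, breaking ties by PAV score.

Suppose that a party with at least $aq$ voters and at least $a$ candidates has only $a-1$ seats. Then either some winner has no supporters, or another party has $b$ seats and fewer than $bq$ voters, for some $b$. Transferring that seat does not decrease the sum and increases the PAV score. So the rule satisfies lower quota.

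Now let $k=2$, let nine voters approve $\{c_1,c_2\}$, and let one voter approve $\{c_3\}$. This rule elects $c_3$, while PAV does not.

## 8 Conclusions

Changing the welfare function cannot extend exact core stability beyond seven seats, and cannot improve any constant-factor core guarantee of PAV that is to hold for all $k$. Given lower quota, it cannot yield any further representation axiom either. The representation guarantees available to such rules for all $k$ are precisely those implied by the inequality of Lemma 3.1. Local search attains this inequality in polynomial time (Aziz et al., 2018).

Some questions about fixed committee sizes remain open. The constants in Theorem 5.3 do not match, so another welfarist rule might beat PAV by a constant factor. For the Droop quota, PAV is core stable up to $k=5$ (Peters, 2025), and we do not know whether another welfarist rule is stable for $k=6$. Finally, the elections in Theorem 7.2 have many seats. It would be interesting to know for which axioms PAV is optimal at every individual committee size, as it is for the core.
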